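# A Label-Switching Proof of the Central Limit Theorem for Multisample Tests Based on Optimal Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Mukherjee, Bhattacharya and Zhang showed that the between-sample edge counts of a minimum non-bipartite matching, suitably centered, are jointly asymptotically normal under every fixed alternative. We give a short, self-contained proof of this theorem. The centered counts are split into a sum of independent variables and a remainder. One identity, obtained by switching the labels of two observations, shows that the remainder adds an independent normal term. No conditional or local limit theorem, Berry–Esseen bound, or rate for the edge lengths is needed. The proof works on every complete separable metric space and shows exactly when the limit is non-degenerate. The asymptotic null distribution and the universal consistency of the associated tests follow as consequences.

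## 1. Introduction

Suppose independent samples are drawn from $K\ge 2$ unknown distributions $F_1,\dots,F_K$. The $K$-sample problem asks for a test of
$$H_0: F_1=\cdots=F_K \quad\text{against}\quad H_1:\text{ at least two of the } F_s \text{ differ}. \tag{1.1}$$
A graph-based test joins nearby points of the pooled sample and counts the edges running between different samples.

Friedman and Rafsky [9] used the minimum spanning tree for this purpose, and Henze and Penrose [11] proved that their test is consistent. Rosenbaum [16] used the minimum non-bipartite matching, which makes the null distribution independent of the law of the data. His test was shown to be consistent by Arias-Castro and Pelletier [2], and was extended to $K$ samples by Petrie [14] and by Agarwal, Mukherjee, Bhattacharya and Zhang [1].

The main limit theorem of [1], its Theorem 4.1, is a central limit theorem (CLT) for all the between-sample counts under general alternatives. Related results for other graphs are due to Bhattacharya [4] and Huang and Sen [13], who use stabilization, and to Chen [7], who bounds the number of edges affected by replacing one observation. These methods require the graph to depend locally on the data. In an optimal matching, moving one point can rearrange a long alternating path.

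The only earlier proof for matchings that we know is the one in [1]. (We refer throughout to the arXiv version of June 2019, and have not consulted the supplement to the journal version.) It passes to a model with random sample sizes and finds the limit of a block conditional covariance matrix. This uses a result of [2], which rests on a multiscale bound for the edge lengths and on Lebesgue differentiation. It then combines a multivariate Berry–Esseen theorem [15] with a second CLT for the conditional means of the sample sizes. Finally, it conditions on the sample sizes taking their prescribed values. That event has probability of order $N^{-(K-1)/2}$, where $N$ is the total sample size. Weak convergence alone does not determine conditional laws on such events (see [8, Section 1.1]), so the last step requires a further local estimate.

Here we prove the theorem (Theorem 3.1) with the sample sizes held fixed. We write a linear combination of the centered counts as $\Lambda+U$, where $\Lambda$ is a sum of independent variables that does not involve the matching. Switching two labels changes neither the matching nor the sample sizes, and it shows that the characteristic function $\psi_N(\theta)=\mathbb E\exp\{\sqrt{-1}\,(\Lambda+\theta U)/\sqrt N\}$ satisfies
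$$\psi_N'(\theta)=-\theta\tau^2\psi_N(\theta)+o(1)$$
for an explicit constant $\tau^2$. The classical CLT gives the value at $\theta=0$, and the value at $\theta=1$ is the theorem. The only geometric input is that exchanging partners between two matched pairs cannot shorten the matching. We also obtain a criterion for the limiting covariance to be invertible (Proposition 3.2), and recover the other two limit theorems of [1] (Theorems 2.2 and 2.3).

The ingredients have well-known origins. Switching labels is an instance of Stein's exchangeable pairs [17], long used for permutation statistics (see also Bolthausen [5]). Dey and Terlov [8, Remark 1.5] discuss pairs that preserve a conditioning variable, and Ghosh et al. [10] use label switches to derive the null distribution of a relative of Rosenbaum's statistic. Differential equations for characteristic functions go back to Tikhomirov [18], and the splitting $\Lambda+U$ is modeled on the Hoeffding decomposition. We use Lusin's theorem as Chatterjee [6] and Azadkia and Chatterjee [3] do for nearest neighbors. The model with independent labels, which we need only for a law of large numbers, is the one in [1, 11]. What we add is a weighting of the switch that is exact under the alternative, combined with an interpolation in $U$ alone, so that no observation is ever moved.

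## 2. Multisample Tests Based on Optimal Matching

Let $F_1,\dots,F_K$ be Borel probability measures on a complete separable metric space $(\mathcal S,\rho)$, with densities $f_1,\dots,f_K$ with respect to a $\sigma$-finite measure $\nu$. One can always take $\nu=\sum_sF_s$. The alternatives considered in [1] correspond to Euclidean space with Lebesgue measure.

For $s\in[K]:=\{1,\dots,K\}$ we observe $X^{(s)}_1,\dots,X^{(s)}_{N_s}$ from $F_s$, all observations being independent. As in [1], $N=\sum_sN_s$ is even, and all limits are taken as $N\to\infty$ with
$$N_s/N\to p_s\in(0,1),\qquad s\in[K]. \tag{2.1}$$

List the observations in uniformly random order as $\mathcal Z_N=(Z_1,\dots,Z_N)$. If $Z_i$ comes from sample $s$, its *label* is $Y_i=e_s$, the $s$-th standard basis vector of $\mathbb R^K$. We write $x(s)$ for the $s$-th coordinate of $x\in\mathbb R^K$.

**Definition 2.1.** A *minimum non-bipartite matching* of $\mathcal Z_N$ is a partition of $[N]$ into pairs $\{i,j\}$ that minimizes the sum of $\rho(Z_i,Z_j)$ over the pairs. Ties may be broken by any measurable rule depending only on $\mathcal Z_N$. The partner of $i$ is denoted by $i'$.

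The *cross counts* and *pure counts* are
$$a_{st}=\sum_{i=1}^NY_i(s)Y_{i'}(t)\quad(s\ne t),\qquad a_{ss}=\frac12\sum_{i=1}^NY_i(s)Y_{i'}(s).$$
Let $\vec A_N=(a_{st})_{s<t}$. Two tests of (1.1) are studied in [1].

- The *multisample crossmatch* (MCM) test is based on $R_{K,N}=\sum_{s<t}a_{st}$. It rejects when $R_{K,N}$, standardized by its null mean and variance, is below a fixed normal quantile.
- The *multisample Mahalanobis crossmatch* (MMCM) test rejects when
$$S_{K,N}=(\vec A_N-\mathbb E_{H_0}\vec A_N)^\top\operatorname{Cov}_{H_0}(\vec A_N)^{-1}(\vec A_N-\mathbb E_{H_0}\vec A_N)$$
exceeds a fixed chi-squared quantile.

### 2.1. Asymptotic Null Distribution

Both tests are calibrated by the following result, which is Theorem 2.3 of [1].

**Theorem 2.2.** *Under $H_0$, the matrix $\operatorname{Cov}_{H_0}(\vec A_N)/N$ has a positive definite limit, and*
$$\operatorname{Cov}_{H_0}(\vec A_N)^{-1/2}(\vec A_N-\mathbb E_{H_0}\vec A_N)\xrightarrow{D}N_{\binom K2}(0,\mathrm I).$$
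*In particular, $S_{K,N}\xrightarrow{D}\chi^2_{\binom K2}$. This holds on any sample space and for any matching computed from $\mathcal Z_N$.*

We derive it from the main theorem in Appendix B.1.

### 2.2. Consistency

Let $\phi=\sum_sp_sf_s$. The next result, derived in Appendix B.2, is Theorem 2.4 of [1] in the present setting.

**Theorem 2.3.** *Almost surely,*
$$\frac{a_{st}}N\to\int\frac{p_sp_tf_sf_t}{\phi}\,d\nu\quad(s\neq t),\qquad\frac{a_{ss}}N\to\frac12\int\frac{p_s^2f_s^2}{\phi}\,d\nu,$$
*where the integrals are over $\{\phi>0\}$. The power of the MCM and MMCM tests tends to $1$ under every fixed alternative.*

## 3. Distribution Under the Alternative

Let $\phi_N=\sum_s\frac{N_s}Nf_s$, and define probability vectors $\pi^N(z)$ and $\pi(z)$ with coordinates
$$\pi^N_s(z)=\frac{N_sf_s(z)}{N\phi_N(z)},\qquad\pi_s(z)=\frac{p_sf_s(z)}{\phi(z)}.$$
Where $\phi=0$, set both equal to $(p_1,\dots,p_K)$. By (2.1), $\pi^N\to\pi$ uniformly and $\phi_N\to\phi$ in $L^1(\nu)$.

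Put $P_i=\pi^N(Z_i)$. The centering used in [1] is $\vec\mu_N=(\mu_{st})_{s<t}$, where
$$\mu_{st}=\sum_{i=1}^NP_i(s)P_{i'}(t).$$
This is what the mean of $a_{st}$ would be if, given $\mathcal Z_N$, the labels were drawn independently with probabilities $P_i$.

The limit is described by one point carrying two labels. Let $Z$ have density $\phi$ and put $P=\pi(Z)$. Given $Z$, let $Y$ and $Y'$ be independent, each equal to $e_s$ with probability $P(s)$. Then $\mathbb P(Y=e_s)=p_s$, and the law of $Z$ given $Y=e_s$ is $F_s$. With $h_{st}=2P(s)P(t)$, define matrices $Q_{11},Q_{12},Q_{22}$ by
$$
\begin{aligned}
Q_{11}(st,uv)&=\tfrac12\mathbb E\big[h_{st}\big(\mathbf 1\{(s,t)=(u,v)\}-h_{uv}\big)\big], && s<t,\ u<v,\\
Q_{12}(st,u)&=\tfrac12\mathbb E\big[h_{st}\big(\mathbf 1\{u\in\{s,t\}\}-2P(u)\big)\big], && s<t,\ u\le K-1,\\
Q_{22}(u,v)&=p_u\mathbf 1\{u=v\}-p_up_v, && u,v\le K-1.
\end{aligned}
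$$
The covariance matrix defined in [1, Appendix B] is
$$\Gamma=Q_{11}-Q_{12}Q_{22}^{-1}Q_{12}^\top .$$

**Theorem 3.1.** *For arbitrary $F_1,\dots,F_K$, in the regime (2.1),*
$$\frac{\vec A_N-\vec\mu_N}{\sqrt N}\xrightarrow{D}N_{\binom K2}(0,\Gamma).$$

Appendix A contains the proof. It produces the covariance in a form that involves no matrix inverse. For $c=(c_{st})_{s<t}\in\mathbb R^{\binom K2}$, define the symmetric bilinear form
$$\langle x,y\rangle=\sum_{s<t}c_{st}\big(x(s)y(t)+x(t)y(s)\big),\qquad x,y\in\mathbb R^K,$$
and the constants
$$\sigma^2=\mathbb E\operatorname{Var}\big(\langle Y-P,P\rangle\mid Y\big),\qquad\tau^2=\tfrac12\,\mathbb E\big[\langle Y-P,Y'-P\rangle^2\big]. \tag{3.1}$$

**Proposition 3.2.** *For every $c$ we have $c^\top\Gamma c=\sigma^2+\tau^2$. The matrix $\Gamma$ is invertible if and only if no two of $F_1,\dots,F_K$ are mutually singular.*

Under this condition, Theorem 3.1 gives $N^{-1}(\vec A_N-\vec\mu_N)^\top\Gamma^{-1}(\vec A_N-\vec\mu_N)\xrightarrow{D}\chi^2_{\binom K2}$. Summing the coordinates in Theorem 3.1 gives, with no condition, the CLT for the MCM statistic, which is Rosenbaum's statistic when $K=2$.

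## 4. Discussion

The optimality of the matching enters the proof only through Lemma A.1, which says that matched points have, on average, nearly the same class probabilities. Theorem 3.1 therefore holds, with the same $\Gamma$, for any matching that is computed from $\mathcal Z_N$ and has this property. As in [1], the centering $\vec\mu_N$ is random. Its own fluctuations depend on how the matching responds to moving the points, and we do not study them here.

## Appendix A. Proof of Theorem 3.1

Section A.1 proves a law of large numbers, Section A.2 proves asymptotic normality, and Section A.3 identifies the covariance. Besides the Lindeberg CLT and Lévy's continuity theorem, we use two standard results.

- *Hoeffding's inequality* [12]. If $V_1,\dots,V_n$ are independent and $|V_k|\le b$, then $\mathbb P(|\sum_k(V_k-\mathbb EV_k)|\ge x)\le2e^{-x^2/(2nb^2)}$ for $x>0$.
- *Lusin's theorem.* Given a Borel probability measure on $\mathcal S$, a Borel map $\mathcal S\to\mathbb R^K$ and $\varepsilon>0$, there is a compact set of measure at least $1-\varepsilon$ to which the map restricts continuously.

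For bounded measurable $r$, the sum $\sum_ir(Z_i,Y_i)=\sum_s\sum_{k\le N_s}r(X_k^{(s)},e_s)$ is a sum of $N$ independent variables, and
$$\frac1N\,\mathbb E\sum_{i=1}^Nr(Z_i,Y_i)=\int\sum_{s=1}^K\pi^N_s(z)\,r(z,e_s)\,\phi_N(z)\,d\nu(z). \tag{A.1}$$
In particular, for bounded measurable $r$ on $\mathcal S$, Hoeffding's inequality and the Borel–Cantelli lemma give
$$\frac1N\sum_{i=1}^Nr(Z_i)\to\mathbb E\,r(Z)\quad\text{almost surely}. \tag{A.2}$$

If each $s$ occurs $N_s$ times among $\ell_1,\dots,\ell_N$, the joint density of $(Z_i,Y_i)_{i\le N}$ at $(z_i,e_{\ell_i})_{i\le N}$ is
$$\binom N{N_1,\dots,N_K}^{-1}\prod_{i=1}^Nf_{\ell_i}(z_i)=\kappa_N\prod_{i=1}^N\phi_N(z_i)\,\pi^N_{\ell_i}(z_i). \tag{A.3}$$
Otherwise the density is zero. Here $\kappa_N=\binom N{N_1,\dots,N_K}^{-1}\prod_s(N/N_s)^{N_s}$, which is $O(N^{(K-1)/2})$ by Stirling's formula.

### A.1. Averages Over the Matched Pairs

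**Lemma A.1.** *Almost surely, $\frac1N\sum_i\|\pi(Z_i)-\pi(Z_{i'})\|_\infty\to0$.*

*Proof.* Fix $\varepsilon>0$. By Lusin's theorem and uniform continuity, there are a compact set $C$ with $\mathbb P(Z\notin C)\le\varepsilon$ and a $\delta>0$ such that $\|\pi(x)-\pi(y)\|_\infty\le\varepsilon$ whenever $x,y\in C$ and $\rho(x,y)\le\delta$. Partition $C$ into finitely many cells of diameter at most $\delta$, say $m$ of them.

Call a matched pair *long* if its points lie in $C$ and are more than $\delta$ apart. A long pair joins two different cells. Two long pairs cannot join the same two cells, because rematching their four points within the cells would reduce their total length from more than $2\delta$ to at most $2\delta$. So there are at most $\binom m2$ long pairs, and
$$\frac1N\sum_i\|\pi(Z_i)-\pi(Z_{i'})\|_\infty\le\varepsilon+\frac{m^2}N+\frac2N\sum_i\mathbf 1\{Z_i\notin C\}.$$
By (A.2), the upper limit is almost surely at most $3\varepsilon$. Let $\varepsilon\to0$ along a sequence. $\square$

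**Lemma A.2.** *For every polynomial $h$ on $(\mathbb R^K)^4$,*
$$\frac1N\sum_{i=1}^Nh(Y_i,Y_{i'},P_i,P_{i'})\to\mathbb E\,h(Y,Y',P,P)\quad\text{almost surely and in }L^2 .$$

*Proof.* Put $H(x,y)=\sum_{s,t}x(s)y(t)\,h(e_s,e_t,x,y)$ and
$$D_N=\frac1N\sum_i\big[h(Y_i,Y_{i'},P_i,P_{i'})-H(P_i,P_{i'})\big].$$
Let $\widetilde{\mathbb P}$ be the law under which the $Z_i$ are i.i.d. with density $\phi_N$ and, given $\mathcal Z_N$, the labels are independent with probabilities $P_i$. Under $\widetilde{\mathbb P}$ and given $\mathcal Z_N$, the $N/2$ matched pairs make independent, bounded, centered contributions to $ND_N$. By (A.3) and Hoeffding's inequality, for each $\varepsilon>0$ there is a $\gamma>0$ with
$$\mathbb P(|D_N|>\varepsilon)\le\kappa_N\widetilde{\mathbb P}(|D_N|>\varepsilon)\le2\kappa_Ne^{-\gamma N}.$$
This is summable, so $D_N\to0$ almost surely.

The polynomial $H$ is Lipschitz on pairs of probability vectors, and $\pi^N\to\pi$ uniformly. Hence Lemma A.1 and (A.2) give, almost surely,
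$$\frac1N\sum_iH(P_i,P_{i'})=\frac1N\sum_iH(\pi(Z_i),\pi(Z_i))+o(1)\to\mathbb EH(P,P)=\mathbb E\,h(Y,Y',P,P).$$
The averages are uniformly bounded, so they also converge in $L^2$. $\square$

### A.2. The Joint Central Limit Theorem by Switching Labels

Fix $c\in\mathbb R^{\binom K2}$ and set
$$T=c^\top(\vec A_N-\vec\mu_N)=\frac12\sum_i\big(\langle Y_i,Y_{i'}\rangle-\langle P_i,P_{i'}\rangle\big).$$
Since the form is symmetric and $i\mapsto i'$ is an involution, $T=\frac12\sum_i\langle Y_i-P_i,Y_{i'}+P_{i'}\rangle$. Thus $T=\Lambda+U$, where
$$\Lambda=\sum_i\langle Y_i-P_i,P_i\rangle,\qquad U=\sum_i\Big\langle Y_i-P_i,\ \frac{Y_{i'}+P_{i'}}2-P_i\Big\rangle .$$
For $0\le\theta\le1$, with $\iota=\sqrt{-1}$, define
$$W=\exp\Big(\frac{\iota(\Lambda+\theta U)}{\sqrt N}\Big),\qquad\psi_N(\theta)=\mathbb EW .$$

**Lemma A.3.** *Uniformly in $\theta\in[0,1]$, we have $\psi_N'(\theta)=-\theta\tau^2\psi_N(\theta)+o(1)$.*

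*Proof.* All error terms below are uniform in $\theta$.

*Step 1: Reduction to two labels.* For $s<t$, put $v=e_s-e_t$ and
$$\alpha_i=Y_i(s)P_i(t),\qquad\beta_i=Y_i(t)P_i(s),\qquad d_i=\Big\langle v,\frac{Y_{i'}+P_{i'}}2-P_i\Big\rangle,$$
suppressing the dependence on $(s,t)$. Define
$$U_{st}=\sum_i(\alpha_i-\beta_i)d_i,\qquad\tau_{st}^2=\tfrac12\mathbb E\big[P(s)P(t)\langle v,Y'-P\rangle^2\big].$$
The coordinates of $Y_i$ and of $P_i$ sum to $1$, so
$$Y_i-P_i=\sum_{s<t}\big(Y_i(s)P_i(t)-Y_i(t)P_i(s)\big)(e_s-e_t).$$
Therefore $U=\sum_{s<t}U_{st}$. Also, a random variable equal to $x_s$ with probability $P(s)$ has variance
$$\sum_{s<t}P(s)P(t)(x_s-x_t)^2. \tag{A.4}$$
Applied to $\langle Y,Y'-P\rangle$ given $(Z,Y')$, this shows that $\tau^2=\sum_{s<t}\tau_{st}^2$. Since $\psi_N'(\theta)=\iota N^{-1/2}\mathbb E[UW]$, it suffices to prove, for each fixed $s<t$, that
$$N^{-1/2}\,\mathbb E[U_{st}W]=\iota\theta\tau_{st}^2\,\mathbb EW+o(1). \tag{A.5}$$

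Let $w=\mathbb E[P(s)P(t)]$. If $w=0$, then $f_sf_t=0$ almost everywhere. In that case $U_{st}=0$ almost surely and $\tau^2_{st}=0$, so (A.5) holds. Assume from now on that $w>0$.

*Step 2: The switch.* Let $i\ne j$. For a bounded function $G$ of the points and labels, let $G^{ij}$ denote its value after $Y_i$ and $Y_j$ are interchanged. Then
$$\mathbb E[\beta_i\alpha_jG]=\mathbb E[\alpha_i\beta_jG^{ij}]. \tag{A.6}$$
To see this, multiply the density (A.3) by $\alpha_i\beta_j$ at a configuration with $(Y_i,Y_j)=(e_s,e_t)$, and by $\beta_i\alpha_j$ at the switched configuration. Both products contain the factor $P_i(s)P_i(t)P_j(s)P_j(t)$, and all their other factors agree. The two configurations also have the same sample sizes, so (A.6) follows.

If $j\ne i'$, the switch does not change $d_i$. Taking $G=\mathbf 1\{j\ne i'\}d_iW$ in (A.6) gives
$$\mathbb E\big[\mathbf 1\{j\ne i'\}(\alpha_i\beta_j-\beta_i\alpha_j)\,d_iW\big]=\mathbb E\big[\mathbf 1\{j\ne i'\}\,\alpha_i\beta_j\,d_i(W-W^{ij})\big]. \tag{A.7}$$

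When $j\ne i'$ and $\alpha_i\beta_j\ne0$, the switch replaces $Y_i$ by $Y_i-v$ and $Y_j$ by $Y_j+v$, and leaves $Y_{i'}$ and $Y_{j'}$ unchanged. It therefore decreases $\Lambda+\theta U=(1-\theta)\Lambda+\theta T$ by exactly $g_i-g_j$, where
$$g_k=\langle v,(1-\theta)P_k+\theta Y_{k'}\rangle .$$
The variables $\alpha_k,\beta_k,d_k,g_k$ are bounded by a constant depending only on $c$. On this event, then,
$$W-W^{ij}=\frac{\iota(g_i-g_j)}{\sqrt N}\,W+O(N^{-1}).$$

Insert this in (A.7), sum over $i\ne j$, and divide by $N^{3/2}$. Restoring the $2N$ omitted terms with $j\in\{i,i'\}$ costs $O(N^{-1/2})$, and the double sums then factor. Writing a bar for an average over the index, as in $\overline{\alpha d}=\frac1N\sum_k\alpha_kd_k$, we obtain
$$\sqrt N\,\mathbb E\Big[\big(\overline{\alpha d}\cdot\overline\beta-\overline{\beta d}\cdot\overline\alpha\big)W\Big]=\iota\,\mathbb E\Big[\big(\overline{\alpha dg}\cdot\overline\beta-\overline{\alpha d}\cdot\overline{\beta g}\big)W\Big]+O(N^{-1/2}). \tag{A.8}$$

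*Step 3: Limits of the averages.* By (A.1), $\overline\alpha$ and $\overline\beta$ have the same mean,
$$w_N=\int\pi^N_s\pi^N_t\phi_N\,d\nu\to w .$$
Each is an average of $N$ independent variables in $[0,1]$, so each has variance at most $1/N$.

For the other averages we use Lemma A.2. Substituting $(Y,Y',P,P)$ for $(Y_k,Y_{k'},P_k,P_{k'})$ turns $d_k$ into $\zeta/2$ and $g_k$ into $\langle v,P\rangle+\theta\zeta$, where $\zeta=\langle v,Y'-P\rangle$. Given $Z$, the variable $\zeta$ is centered and independent of $Y$. Hence, in $L^2$,
$$\overline{\alpha d}\to0,\qquad\overline{\beta d}\to0,\qquad\overline{\alpha dg}\to\tfrac\theta2\,\mathbb E[P(s)P(t)\zeta^2]=\theta\tau_{st}^2 .$$
The last limit is uniform in $\theta$ because $g_k$ is affine in $\theta$.

The right side of (A.8) is therefore $\iota w\theta\tau_{st}^2\,\mathbb EW+o(1)$. On the left side, replace $\overline\alpha$ and $\overline\beta$ by $w_N$. By the Cauchy–Schwarz inequality, the error is at most
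$$\sqrt N\cdot N^{-1/2}\big(\|\overline{\alpha d}\|_{L^2}+\|\overline{\beta d}\|_{L^2}\big)=o(1).$$
So the left side is $w_NN^{-1/2}\mathbb E[U_{st}W]+o(1)$. Dividing by $w_N$ proves (A.5). $\square$

By Lemma A.3, the derivative of $e^{\theta^2\tau^2/2}\psi_N(\theta)$ tends to zero uniformly on $[0,1]$. Thus
$$\mathbb E\,e^{\iota T/\sqrt N}=\psi_N(1)=e^{-\tau^2/2}\,\psi_N(0)+o(1).$$

Now $\Lambda$ is a sum of $N$ independent, uniformly bounded variables. Its mean is zero by (A.1), because $\sum_s\pi^N_s\,(e_s-\pi^N)=0$. Its variance satisfies
$$\frac{\operatorname{Var}\Lambda}N=\sum_s\frac{N_s}N\operatorname{Var}_{F_s}\langle e_s-\pi^N,\pi^N\rangle\to\sum_sp_s\operatorname{Var}_{F_s}\langle e_s-\pi,\pi\rangle=\sigma^2 .$$
The Lindeberg CLT, or Chebyshev's inequality if $\sigma=0$, gives $\psi_N(0)\to e^{-\sigma^2/2}$. We conclude that, for every $c$,
$$\mathbb E\exp\Big(\frac{\iota\,c^\top(\vec A_N-\vec\mu_N)}{\sqrt N}\Big)\to e^{-(\sigma^2+\tau^2)/2}.$$
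Theorem 3.1 now follows from Lévy's continuity theorem and the identity $\sigma^2+\tau^2=c^\top\Gamma c$, which we verify next.

### A.3. Proof of Proposition 3.2

Given $Z$, the events $\{\{Y,Y'\}=\{e_s,e_t\}\}$, for $s<t$, are disjoint and have probabilities $h_{st}$. The variable $\langle Y,Y'\rangle$ equals $c_{st}$ on the corresponding event and is zero outside their union. So the definitions of $Q_{11}$ and $Q_{12}$ say that
$$c^\top Q_{11}c=\tfrac12\mathbb E\operatorname{Var}\big(\langle Y,Y'\rangle\mid Z\big),\qquad(Q_{12}^\top c)(u)=\tfrac12\mathbb E\operatorname{Cov}\big(\langle Y,Y'\rangle,\,Y(u)+Y'(u)\mid Z\big).$$
Put $\lambda=\langle Y-P,P\rangle$ and $\lambda'=\langle Y'-P,P\rangle$. Then
$$\langle Y,Y'\rangle-\langle P,P\rangle=\lambda+\lambda'+\langle Y-P,Y'-P\rangle .$$
Given $Z$, the three terms on the right are centered and orthogonal. The last two are also centered given $(Z,Y)$. Using the symmetry between $Y$ and $Y'$, we find
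$$c^\top Q_{11}c=\operatorname{Var}\lambda+\tau^2,\qquad(Q_{12}^\top c)(u)=\operatorname{Cov}(\lambda,Y(u)).$$

The matrix $Q_{22}$ is the covariance matrix of $(Y(1),\dots,Y(K-1))$, which is invertible since every $p_s$ is positive. Hence $c^\top Q_{12}Q_{22}^{-1}Q_{12}^\top c$ is the variance of the best affine predictor of $\lambda$ from these coordinates. Every function of $Y$ is affine in them, so that predictor is $\mathbb E(\lambda\mid Y)$. It follows that
$$c^\top\Gamma c=\tau^2+\operatorname{Var}\lambda-\operatorname{Var}\mathbb E(\lambda\mid Y)=\tau^2+\sigma^2 .$$
This completes the proof of Theorem 3.1.

For the invertibility criterion, note that $F_s$ and $F_t$ are mutually singular exactly when $P(s)P(t)=0$ almost surely. In that case row $(s,t)$ vanishes in $Q_{11}$ and $Q_{12}$, and hence in $\Gamma$. Conversely, apply (A.4) to $\langle e_s-e_t,Y'\rangle$ given $Z$, and keep only the $(s,t)$ term. Since $\langle e_s-e_t,e_s-e_t\rangle=-2c_{st}$, this gives
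$$c^\top\Gamma c\ge\tau_{st}^2\ge2c_{st}^2\,\mathbb E[P(s)^2P(t)^2]\qquad\text{for all }s<t.$$
If no two of the distributions are mutually singular, $c^\top\Gamma c$ is therefore positive for every $c\ne0$. $\square$

## Appendix B. Proofs from Section 2

### B.1. Proof of Theorem 2.2

Under $H_0$, take $\nu=F_1$ and $f_s\equiv1$. Then $\pi$ is constant, so Lemma A.1 is trivial for any sample space and any matching. Thus Theorem 3.1 applies, with $\mu_{st}=N_sN_t/N$. Its covariance matrix $\Gamma_0$ is positive definite by Proposition 3.2. By Slutsky's theorem, it remains to show that
$$\mathbb E_{H_0}\vec A_N=\vec\mu_N+O(1),\qquad\operatorname{Cov}_{H_0}(\vec A_N)/N\to\Gamma_0 . \tag{B.1}$$

By (A.3), the labels are a uniformly random arrangement independent of $\mathcal Z_N$. We may therefore take the matched pairs to be $\{1,2\},\{3,4\},\dots$. The vectors $\xi_i=Y_i-P_i$ are exchangeable and sum to zero, and all the $P_i$ are equal. Hence
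$$T=\sum_{k=1}^{N/2}\langle\xi_{2k-1},\xi_{2k}\rangle,\qquad\mathbb E(\xi_{m+1}\mid\xi_1,\dots,\xi_m)=-\frac{\xi_1+\dots+\xi_m}{N-m}.$$
The case $m=1$ gives $\mathbb ET=O(1)$. The case $m=3$ gives
$$\frac{\mathbb ET^2}N=\frac12\mathbb E\big[\langle\xi_1,\xi_2\rangle^2\big]-\frac{N-2}{4(N-3)}\,\mathbb E\big[\langle\xi_1,\xi_2\rangle\langle\xi_3,\xi_1+\xi_2+\xi_3\rangle\big].$$

The bounded triple $(\xi_1,\xi_2,\xi_3)$ converges in law to three independent copies of the centered vector $Y-P$. So the first term tends to $\tau^2$ and the second to $0$. Since $P$ is constant, $\sigma=0$ and $\tau^2=c^\top\Gamma_0c$. As $c$ is arbitrary, (B.1) follows. $\square$

### B.2. Proof of Theorem 2.3

The almost sure limits are the case $h(y,y',x,x')=y(s)y'(t)$ of Lemma A.2. Together with (B.1), they show that $(\vec A_N-\mathbb E_{H_0}\vec A_N)/N$ converges almost surely to the vector $\Delta$ with entries
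$$\Delta_{st}=\mathbb E[P(s)P(t)]-p_sp_t=\operatorname{Cov}(P(s),P(t)).$$
Since $\sum_sP(s)=1$, we have $\sum_{s<t}\Delta_{st}=-\frac12\sum_s\operatorname{Var}P(s)$. This is negative unless $f_s=\phi$ almost everywhere for every $s$, which is $H_0$.

Under $H_1$, it now follows from (B.1) that, almost surely, the standardized $R_{K,N}$ tends to $-\infty$ and $S_{K,N}/N\to\Delta^\top\Gamma_0^{-1}\Delta>0$. Both tests therefore reject with probability tending to $1$. $\square$

## References

[1] D. Agarwal, S. Mukherjee, B. B. Bhattacharya and N. R. Zhang, Distribution-free multisample test based on optimal matching with applications to single cell genomics, arXiv:1906.04776, 2019. Journal version: *J. Amer. Statist. Assoc.* 117 (2022), 627–638.

[2] E. Arias-Castro and B. Pelletier, On the consistency of the crossmatch test, *J. Statist. Plann. Inference* 171 (2016), 184–190.

[3] M. Azadkia and S. Chatterjee, A simple measure of conditional dependence, *Ann. Statist.* 49 (2021), 3070–3102.

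[4] B. B. Bhattacharya, Asymptotic distribution and detection thresholds for two-sample tests based on geometric graphs, *Ann. Statist.* 48 (2020), 2879–2903.

[5] E. Bolthausen, An estimate of the remainder in a combinatorial central limit theorem, *Z. Wahrsch. Verw. Gebiete* 66 (1984), 379–386.

[6] S. Chatterjee, A new coefficient of correlation, *J. Amer. Statist. Assoc.* 116 (2021), 2009–2022.

[7] H. Chen, Dimension changes the scale-signal channel in nearest-neighbor two-sample testing, arXiv:2610.41271, 2026.

[8] P. S. Dey and G. Terlov, Stein's method for conditional central limit theorem, *Ann. Probab.* 51 (2023), 723–773; arXiv:2109.09274.

[9] J. H. Friedman and L. C. Rafsky, Multivariate generalizations of the Wald–Wolfowitz and Smirnov two-sample tests, *Ann. Statist.* 7 (1979), 697–717.

[10] A. Ghosh, V. Sherkar, B. Banerjee and A. K. Ghosh, High-dimensional two-sample testing: from optimal transport to optimal derangements, arXiv:2610.38519, 2026.

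[11] N. Henze and M. D. Penrose, On the multivariate runs test, *Ann. Statist.* 27 (1999), 290–298.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[13] Z. Huang and B. Sen, A kernel measure of dissimilarity between $M$ distributions, arXiv:2210.00634, 2022.

[14] A. Petrie, Graph-theoretic multisample tests of equality in distribution for high dimensional data, *Comput. Statist. Data Anal.* 96 (2016), 145–158.

[15] M. Raič, A multivariate Berry–Esseen theorem with explicit constants, *Bernoulli* 25 (2019), 2824–2853.

[16] P. R. Rosenbaum, An exact distribution-free test comparing two multivariate distributions based on adjacency, *J. R. Stat. Soc. Ser. B* 67 (2005), 515–530.

[17] C. Stein, *Approximate Computation of Expectations*, IMS Lecture Notes–Monograph Series 7, 1986.

[18] A. N. Tikhomirov, On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.* 25 (1980), 790–809.
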